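# Dynamic Assortment Learning under Markov Chain Choice: The Minimax Regret with Capacity $k$ Is $\tilde\Theta(n\sqrt{kT})$

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller has $n$ products and room to display $k$ of them. Each of $T$ customers chooses according to an unknown Markov chain choice model, and the seller observes only the purchase. We determine how the minimax regret depends on $n$, $k$ and $T$, up to logarithmic factors, once $T$ exceeds a fixed polynomial in $n$. We give a policy with regret $\tilde O(n\sqrt{kT}+n^6k^4)$ under any downward-closed constraint. It needs no lower bound on arrival, transition or no-purchase probabilities. For every capacity $2\le k\le n/2$ we prove a lower bound of $\Omega(n\sqrt{kT}/\log^2 n)$, even with equal prices. Capacity therefore has a polynomial statistical cost, which it does not have under the multinomial logit model. Finally, we show that polynomially many observations on assortments of size at most three suffice to predict the choices from every assortment.

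## 1 Introduction

A retailer can show only a small part of its catalogue on a page. A customer who does not find her preferred product may substitute another one or leave. The Markov chain choice model (Blanchet et al., 2016) describes this behavior as a random walk over products that stops at the first one on offer. It contains the multinomial logit (MNL) model and allows a separate substitution rate for every ordered pair of products.

We consider a seller who must learn this model while selling, subject to a display capacity $k$. Li et al. (2025) give an explore-then-commit policy whose regret grows as $T^{2/3}$. Treating each assortment as an arm gives $\sqrt T$ regret with a factor that can be exponential in $k$. We ask for the optimal rate, and in particular for the role of the capacity.

There are three obstacles. First, the walk is hidden, and recovering its transition matrix can be arbitrarily ill conditioned. Second, the model has about $n^2$ parameters, and a confidence region for all of them pays for this dimension twice: once in its radius and once in the number of directions to explore. The optimal rate pays only once. Third, the usual lower bound with one planted assortment does not expose the cost of capacity, because averages over many products reveal where the planted assortment lies.

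Our contributions are as follows.

1. We represent the prices in an optimal assortment as a combination of hitting probabilities with coefficients in $[0,1]$, whatever the conditioning of the chain (Theorem 2).
2. For any downward-closed family of assortments of size at most $k$, we give a policy with regret $\tilde O(n\sqrt{kT}+n^6k^4)$ (Theorem 6).
3. Under a plain capacity constraint with $2\le k\le n/2$ and $T\ge (nk)^{15}$, we prove a matching lower bound up to logarithms (Theorem 10).
4. We show that all choice probabilities can be learned from assortments of size at most three, with polynomial sample size and running time (Theorem 11).

The regret bounds are statistical. The policy that attains them is not computationally efficient, and even the offline problem is APX-hard (Désir et al., 2020).

## 2 Literature review

**Dynamic assortment selection.** For the MNL model with bounded preference weights, Agrawal et al. (2019) obtain regret $\tilde O(\sqrt{nT})$. Chen and Wang (2018) prove a matching lower bound for $k\le n/4$, so capacity does not affect the rate there. For the Markov chain model, Gallego and Lu (2021) learn an unconstrained assortment by greedy comparisons. The closest work is Li et al. (2025), who treat the constrained problem. They estimate the chain by solving linear systems and, under regularity conditions, obtain regret of order $T^{2/3}$ up to logarithms. Their estimator is fast, whereas our concern is the best possible regret.

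**The Markov chain choice model.** Blanchet et al. (2016) and Feldman and Topaloglu (2017) solve the unconstrained offline problem. Désir et al. (2020) give constant-factor approximations under capacity constraints, using prices adjusted for substitution. Gupta and Hsu (2017) identify the model from exact choice probabilities on assortments of sizes two and three. They leave the sample complexity open, and Section 7 gives a polynomial bound for prediction.

**Techniques.** Theorem 2 combines the classical Riesz representation with a deletion argument: an item in an optimal offer must be worth at least what the seller would earn after skipping it. Agrawal et al. (2019) and Cao and Sun (2019) use that argument to justify optimism. Our estimator combines the inverse-covariance weights of linear bandits (Dani et al., 2007) with a product-of-errors bias bound, as in debiased estimation (Chernozhukov et al., 2018). The lower bound uses priors with matching moments, as in functional estimation (Lepski et al., 1999) and support size estimation (Raskhodnikova et al., 2009; Wu and Yang, 2019). Lemma 9 makes this method work against an adaptive seller.

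## 3 Model

**Choices.** The products are $[n]=\{1,\dots,n\}$, and state $0$ means no purchase. A model $M=(\lambda,\rho)$ consists of an initial distribution and a transition matrix on $\{0,\dots,n\}$. State $0$ is absorbing and is reached almost surely from every state. We assume nothing else. Self-loops are allowed, since removing them changes no choice probability.

When $S\subseteq[n]$ is offered, the outcome is the first state of the customer's path that lies in $S\cup\{0\}$. Its distribution is $\pi_S\in\mathbb R^{n+1}$. Prices $r_i\in[0,1]$ are known, $r_0=0$, and the expected revenue is $R(S)=\langle\pi_S,r\rangle$.

**The learning problem.** The feasible family $\mathcal F$ is known and closed under taking subsets. Its members have size at most $k$, where $1\le k\le n$. The *capacity constraint* is $\mathcal F=\{S:|S|\le k\}$. In round $t$ the seller offers $S_t\in\mathcal F$ to a fresh customer and observes only the outcome. With $R^*=\max_{S\in\mathcal F}R(S)$, the regret is
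$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(R^*-R(S_t)\big).$$

**Notation.** We assume $n,T\ge2$ and put $L=\ln(nT)$. The letters $C,C_0,C_1,\dots$ denote absolute constants. The Hellinger distance is given by $D(x,y)^2=\sum_i(\sqrt{x_i}-\sqrt{y_i})^2$. Unmarked quantities refer to the true model. Bars, hats and superscripts refer to the model carrying the same mark.

## 4 Characterization of the optimal assortment

Let $F_j(i)$ be the probability that the unstopped chain started at $i$ ever visits product $j$. Thus $F_j(j)=1$ and $F_j(0)=0$. Let $h_j=\pi_{\{j\}}(j)$.

**Lemma 1.** If $j\in S$, then $\langle\pi_S,F_j\rangle=h_j$. If $i\in B\subseteq S$, then $\pi_S(i)\le\pi_B(i)$.

*Proof.* A path cannot visit $j$ before it first enters $S\cup\{0\}$. The strong Markov property at that entrance gives the first claim. A path that first enters $S$ at $i$ also first enters $B$ at $i$, which gives the second. ∎

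So the choice distributions of all assortments containing $j$ satisfy one common linear equation. The next result shows that these equations control the optimal revenue in a stable way. Fix an optimal assortment $S^*$ that is minimal under inclusion.

**Theorem 2.** There are $\alpha^*_j\in[0,1]$, $j\in S^*$, such that $r=\sum_{j\in S^*}\alpha_j^*F_j$ on $S^*\cup\{0\}$.

*Proof.* For $i,j\in S^*$, let $Q_{ij}$ be the probability that the chain started at $i$ makes its next visit to $S^*$ at $j$. The chain is transient on the products, so $G=(I-Q)^{-1}$ exists and counts expected visits. In particular $G_{ij}=F_j(i)G_{jj}$.

Put $b=(I-Q)r$ on $S^*$ and $\alpha_j^*=G_{jj}b_j$. Then $r=Gb=\sum_j\alpha^*_jF_j$ on $S^*$, and both sides vanish at $0$.

If $j$ is deleted, a customer who would have bought $j$ buys $i\ne j$ with probability $Q_{ji}/(1-Q_{jj})$. The set $S^*\setminus\{j\}$ is feasible and not optimal, so
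$$0<R(S^*)-R(S^*\setminus\{j\})=\frac{\pi_{S^*}(j)\,b_j}{1-Q_{jj}}.$$
Hence every $\alpha_j^*$ is positive. Evaluating the representation at $j$ gives $\alpha_j^*\le r_j\le1$. ∎

For any guess $x$ of the choice distribution on $S^*\cup\{0\}$, we obtain
$$R^*=\langle x,r\rangle+\sum_{j\in S^*}\alpha_j^*\big(h_j-\langle x,F_j\rangle\big).$$
The guess need not be accurate. It is enough to estimate the residuals in parentheses, which are linear in the probability vector $x$.

## 5 Online learning

We construct upper confidence bounds that are valid for $S^*$ and tight on average over the assortments still under consideration. Neither property needs a union bound over $\mathcal F$. The size of $\mathcal F$ enters only through the number of times it can be halved.

### 5.1 Algorithm

**Pilot.** Put $\gamma=1/(32n^2k^2)$. Offer each feasible assortment of size one or two $\lceil 2L/\gamma^2\rceil$ times. Let $\mathcal M$ be the set of models whose purchase probabilities on these assortments are within $\gamma$ of the observed frequencies. If $\mathcal M$ is empty, play arbitrarily from then on. Otherwise fix $\bar M\in\mathcal M$ and define
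$$\sigma_j=\bar h_j+\frac1k,\qquad 
\mathcal C(S)=\Big\{\alpha\in[0,1]^S:\ r=\sum_{j\in S}\alpha_jF'_j\text{ on }S\text{ for some }M'\in\mathcal M\Big\}.$$

**Test$(\mathcal A,N)$.** The input is a nonempty family $\mathcal A\subseteq\mathcal F$ and an integer $N\ge1$. Let $\mu$ be uniform on $\mathcal A$.

1. Offer $2N$ assortments drawn independently from $\mu$.
2. From the first $N$ observations, fit $\hat M\in\mathcal M$ as in Lemma 4 below.
3. For $j\in S\in\mathcal A$, with $+$ denoting the pseudoinverse, define
$$\Sigma_j=\mathbb E_{S'\sim\mu}\big[1\{j\in S'\}\hat\pi_{S'}\hat\pi_{S'}^\top\big],\qquad 
\ell_j(S)=\hat\pi_S^\top\Sigma_j^+\hat\pi_S,$$
$$K_j(S,S')=1\{j\in S'\}\,\hat\pi_S^\top\Sigma_j^+\hat\pi_{S'}.$$
4. For each of the last $N$ observations $(S',X)$, form
$$Z=K_j(S,S')\big(\bar F_j(X)-\langle\hat\pi_{S'},\bar F_j\rangle\big).$$
Clip $Z$ at $\pm\sqrt{\sigma_j\ell_j(S)N/L}$. Let $\hat e_j(S)$ be the average of the clipped values.
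5. With $W(S)=C_1\sqrt{(L/N)\sum_{j\in S}\ell_j(S)}$ and $\sup\emptyset=-\infty$, return
$$U(S)=\min\Big\{1,\ \hat R(S)+\sup_{\alpha\in\mathcal C(S)}\sum_{j\in S}\alpha_j\hat e_j(S)+W(S)\Big\}.$$

Put $\Gamma=C_2n\sqrt L$, $B=1+\log_2|\mathcal F|$ and $\varepsilon=\Gamma\sqrt{BL/T}$. The constants $C_1,C_2$ are fixed in Lemma 5.

**Algorithm 1.** Run the pilot. Then do the following for each level $v=1,1-\varepsilon,1-2\varepsilon,\dots$, until $T$ rounds have elapsed.

- Set $\mathcal A=\mathcal F$ and $N=1$.
- While $\mathcal A\neq\emptyset$:
  - Run Test$(\mathcal A,N)$ and put $\mathcal A'=\{S\in\mathcal A:U(S)\ge v\}$.
  - If $|\mathcal A'|\ge|\mathcal A|/2$, double $N$. Otherwise reset $N$ to $1$.
  - Replace $\mathcal A$ by $\mathcal A'$.

### 5.2 Regret bound

The pilot may say nothing about some values $F_j(i)$. The first lemma shows that those values receive little weight in every feasible assortment containing $j$.

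**Lemma 3.** For $M^1,\dots,M^4\in\mathcal M$ and $j\in S\in\mathcal F$,
$$\langle\pi^1_S,\bar F_j\rangle\le\sigma_j,\qquad
\big|\langle\pi_S^1-\pi_S^2,F_j^3-F_j^4\rangle\big|\le\frac{D(\pi^1_S,\pi_S^2)}{n\sqrt k}.$$

*Proof.* Let $\Delta=F_j^3-F_j^4$, which vanishes at $0$ and $j$. For $i\in S\setminus\{j\}$, write $p_{ij}=\pi_{\{i,j\}}(i)$. In every model, Lemma 1 gives $p_{ij}F_j(i)=h_j-p_{ji}$. Each of $h_j,p_{ij},p_{ji}$ varies by at most $2\gamma$ over $\mathcal M$. Therefore
$$\pi_S^1(i)|\Delta(i)|\le p^1_{ij}|\Delta(i)|\le|p^3_{ij}F^3_j(i)-p^4_{ij}F^4_j(i)|+4\gamma\le8\gamma .$$
It follows that $\langle\pi^1_S,|\Delta|\rangle\le8k\gamma$, and likewise for $\pi_S^2$.

Taking $M^3=\bar M$ and $M^4=M^1$ gives $\langle\pi_S^1,\bar F_j\rangle\le h_j^1+8k\gamma\le\sigma_j$. For the second claim, Cauchy–Schwarz and $|\Delta|\le1$ bound the left side by
$$D(\pi_S^1,\pi_S^2)\sqrt{2\langle\pi_S^1+\pi_S^2,\Delta^2\rangle}\le D(\pi_S^1,\pi_S^2)\sqrt{32k\gamma}.\qquad∎$$

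Next we need a model that is accurate on average. Choice probabilities are not uniformly Lipschitz in $(\lambda,\rho)$, so we count sign patterns, following Goldberg and Jerrum (1995). We use this bound (Matoušek, 2002, Theorem 6.2.1): for $s\ge p\ge2$, any $s$ real polynomials of degree at most $\delta$ in $p$ variables have at most $(50\delta s/p)^p$ sign patterns in $\{-,0,+\}^s$.

**Lemma 4.** Suppose $M\in\mathcal M$ and $N\le T$. From $N$ independent observations with assortments drawn from a known $\mu$, one can select $\hat M\in\mathcal M$ such that, with probability at least $1-2T^{-2}$,
$$\mathbb E_{S\sim\mu}D(\pi_S,\hat\pi_S)^2\le C_0n^2L/N.$$

*Proof.* Put $\xi=T^{-3}$. Consider $P\ge3$ models with pairwise distances greater than $\xi$ in the pseudometric $\mathbb E_\mu\|\pi'_S-\pi''_S\|_1$. For each pair, a random $S$ satisfies $\|\pi'_S-\pi''_S\|_1>\xi/2$ with probability at least $\xi/4$. By a union bound, some list of $\lceil8\xi^{-1}\ln P\rceil$ assortments separates every pair in this sense. For each pair there are then a listed $S$, an outcome $i$ and a multiple $z\in[0,1]$ of $\xi/(2n+2)$ lying strictly between $\pi'_S(i)$ and $\pi''_S(i)$.

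By Cramer's rule, $\pi_S(i)$ is a ratio of polynomials of degree at most $n+1$ in the $n(n+1)$ free parameters. The denominator is the determinant of $I-\rho$ restricted to $[n]\setminus S$, which is positive. So the numerators of the functions $\pi_S(i)-z$ have at least $P$ sign patterns. The quoted bound gives
$$\ln P\le n(n+1)(CL+\ln\ln P),$$
and hence $\ln P=O(n^2L)$. A maximal separated subset $\mathcal N\subseteq\mathcal M$ is therefore a $\xi$-cover with $\ln|\mathcal N|=O(n^2L)$.

Let $\hat M$ maximize the likelihood over $\mathcal N$, and let $M^\circ\in\mathcal N$ be within $\xi$ of $M$. The laws of the sample under $M$ and $M^\circ$ differ by at most $N\xi\le T^{-2}$ in total variation. Under $M^\circ$, apply Markov's inequality to the square root of the likelihood ratio. A given $M'$ has likelihood at least that of $M^\circ$ with probability at most $\exp(-\frac N2\mathbb E_\mu D(\pi'_S,\pi^\circ_S)^2)$.

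Thus, under $M$ and with probability at least $1-2T^{-2}$,
$$\mathbb E_\mu D(\hat\pi_S,\pi^\circ_S)^2\le 2\ln(|\mathcal N|T^2)/N.$$
The triangle inequality and $\mathbb E_\mu D(\pi_S,\pi^\circ_S)^2\le\xi$ finish the proof. ∎

The fitted model can be entirely wrong on $S^*$. The second half of the test corrects for this.

**Lemma 5.** Suppose $M\in\mathcal M$ and $N\le T$. For suitable $C_1,C_2$, with probability at least $1-4T^{-2}$, Test$(\mathcal A,N)$ satisfies:

(a) if $S^*\in\mathcal A$, then $U(S^*)\ge R^*$;

(b) $\mathbb E_{S\sim\mu}(U(S)-R(S))_+\le\Gamma/\sqrt N$.

*Proof.* Condition on the first $N$ observations and assume the conclusion of Lemma 4. For $j\in S\in\mathcal A$, define
$$e_j(S)=\langle\pi_S-\hat\pi_S,F_j\rangle=\langle\hat\pi_S,\,h_j\mathbf 1-F_j\rangle,$$
where the equality is Lemma 1. Since $\mu(S)>0$, the vector $\hat\pi_S$ lies in the range of $\Sigma_j$. Consequently
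$$\mathbb E_{S'}[K_j(S,S')\hat\pi_{S'}]=\hat\pi_S,\qquad \mathbb E_{S'}K_j(S,S')^2=\ell_j(S).$$

*Bias.* The first identity and the linear expression for $e_j$ give
$$\mathbb EZ=e_j(S)+\mathbb E_{S'}\big[K_j(S,S')\langle\pi_{S'}-\hat\pi_{S'},\bar F_j-F_j\rangle\big].$$
By Cauchy–Schwarz, Lemmas 3 and 4, and $\sigma_j\ge1/k$,
$$|\mathbb EZ-e_j(S)|\le\sqrt{\frac{C_0\ell_j(S)L}{kN}}\le\sqrt{\frac{C_0\sigma_j\ell_j(S)L}{N}}.$$

*Deviation.* For $x,y\in[0,1]$ we have $(x-y)^2\le x+y$. Lemma 3 therefore gives $\mathbb EZ^2\le2\sigma_j\ell_j(S)$. Clipping changes the mean by at most $\mathbb EZ^2$ divided by the clipping level. Bernstein's inequality now shows that
$$|\hat e_j(S)-e_j(S)|\le C\sqrt{\sigma_j\ell_j(S)L/N}\tag{1}$$
except with probability $2e^{-5L}$.

Call $S$ *accurate* if (1) holds for every $j\in S$. Each fixed $S$ is inaccurate with probability at most $T^{-4}$. By Markov's inequality, the inaccurate assortments have $\mu$-measure at most $T^{-2}$, except with probability $T^{-2}$. Assume that this holds, and that $S^*$ is accurate if it belongs to $\mathcal A$.

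Let $\alpha\in\mathcal C(S)$, with witness $M'$. Lemma 1 gives $\sum_j\alpha_jh'_j=R'(S)\le1$. Hence $\sum_j\alpha_j^2\sigma_j\le2+2k\gamma\le3$. Take $C_1=\sqrt3\,C$. For accurate $S$, Cauchy–Schwarz yields
$$\Big|\sum_{j\in S}\alpha_j\big(\hat e_j(S)-e_j(S)\big)\Big|\le W(S).\tag{2}$$
Also, since $r=\sum_j\alpha_jF_j'$ on $S\cup\{0\}$,
$$\hat R(S)+\sum_{j\in S}\alpha_je_j(S)-R(S)=\sum_{j\in S}\alpha_j\langle\pi_S-\hat\pi_S,F_j-F'_j\rangle.\tag{3}$$

For (a), Theorem 2 allows $\alpha=\alpha^*$ and $M'=M$. The right side of (3) is then zero, and (2) gives the claim.

For (b), Lemma 3 bounds the right side of (3) by $D(\pi_S,\hat\pi_S)$. So $U(S)-R(S)\le2W(S)+D(\pi_S,\hat\pi_S)$ for accurate $S$, while $U(S)-R(S)\le1$ always. Finally,
$$\mathbb E_\mu\sum_{j\in S}\ell_j(S)=\sum_j\operatorname{rank}\Sigma_j\le n(n+1).$$
Jensen's inequality and Lemma 4 give (b) for large enough $C_2$. ∎

**Theorem 6 (Upper bound).** For every Markov chain choice model and every downward-closed $\mathcal F$ with assortments of size at most $k$, Algorithm 1 satisfies
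$$\mathrm{Reg}(T)\le CL\Big(n\sqrt{T\log(2|\mathcal F|)}+n^6k^4\Big).$$
Since $|\mathcal F|\le(n+1)^k$, this is $\tilde O(n\sqrt{kT}+n^6k^4)$.

*Proof.* We may assume $\varepsilon\le1$, since otherwise the bound exceeds $T$. The pilot takes $O(n^6k^4L)$ rounds. By Hoeffding's inequality, $M\in\mathcal M$ except with probability $1/T$. There are at most $T$ completed tests, each using fresh observations. At a cost of at most $5$ in expected regret, we may thus assume that $M\in\mathcal M$ and that all completed tests satisfy Lemma 5.

Charge each round of a test its conditional expected regret $R^*-\mathbb E_\mu R$. At the first level with $v\le R^*$, the assortment $S^*$ is never removed. So every level used has $v>R^*-\varepsilon$, and each charge is at most $\varepsilon+(v-\mathbb E_\mu R)$. The first terms sum to at most $\varepsilon T$. Call the second term the *shortfall*.

Divide each level into *runs*, which are maximal sequences of tests with $N=1,2,4,\dots$. Each completed run more than halves $|\mathcal A|$, so a level has at most $B$ runs.

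Suppose a test of size $N$ leads to doubling, and let $\mu'$ be uniform on $\mathcal A'$. Then $\mu'\le2\mu$ and $U\ge v$ on $\mathcal A'$, so
$$v-\mathbb E_{\mu'}R\le2\,\mathbb E_\mu(U-R)_+\le2\Gamma/\sqrt N.\tag{4}$$
The next test lasts at most $4N$ rounds and has total shortfall at most $8\Gamma\sqrt N$. Let $N^\circ$ be the largest size in a run that led to doubling, or $0$ if there is none. Summing the geometric series, the run has shortfall at most $2+28\Gamma\sqrt{N^\circ}$.

At most two levels satisfy $|v-R^*|<\varepsilon$. Their runs have $\sum N^\circ\le T$, so their total shortfall is at most $4B+28\Gamma\sqrt{2BT}$.

Among the other levels, the $i$-th lowest has $v-R^*\ge i\varepsilon$, where $i\le1/\varepsilon$. By (4), each of its runs has $\sqrt{N^\circ}\le2\Gamma/(i\varepsilon)$. These levels contribute at most
$$B\sum_{i\le1/\varepsilon}\Big(2+\frac{56\Gamma^2}{i\varepsilon}\Big)=O(B\Gamma^2L/\varepsilon).$$
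With $\varepsilon=\Gamma\sqrt{BL/T}$, the total charge is $O(\Gamma\sqrt{BLT})=O(nL\sqrt{BT})$. ∎

## 6 A matching lower bound

In the hard instances, the seller must choose one *target* product and one product from each of $d$ groups. Each target has its own hidden set of favorable partners, and its value is the number of groups that contain such a partner. We show that estimating this number requires a long experiment for each target separately.

### 6.1 The instances

Let $n$ exceed a large absolute constant, $2\le k\le n/2$ and $T\ge(nk)^{15}$. All prices equal $1$.

If $k-1\ge256\ln n$, put $m=\lceil\ln n\rceil$ and $d=\min\{k-1,\lfloor n/(1024m^2)\rfloor\}$, so that $d\ge256\ln n$. Otherwise put $m=0$ and $d=1$. In both cases define
$$g=\Big\lfloor\frac n{4d}\Big\rfloor,\quad q=\Big\lfloor\frac n8\Big\rfloor,\quad 
\bar p=\frac{\max\{1,4m^2\}}g,\quad N=\Big\lfloor\frac Tq\Big\rfloor,$$
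$$a=(4480N\bar p)^{-1/2},\qquad\omega=2400\,qgk^3a.$$
These choices give
$$\bar p\le\frac1{64},\qquad d\le64^m,\qquad a\le\frac n{\sqrt T},\qquad\omega\le\frac{75n^2k^3a}{d}\le0.1.\tag{5}$$

Form $k$ disjoint blocks of products: one block of $q$ targets, $d$ groups of size $g$, and $k-1-d$ singletons. This uses at most $n$ products. The remaining products are never visited and lead directly to $0$.

An assortment is *regular* if it contains one product from each block. We write $(i_1,\dots,i_d;j)$ for its group members and target. Every other feasible assortment misses a block.

**Lemma 7.** For every $\theta\in[0,a]^{d\times g\times q}$ there is a model with choice distributions $\pi^\theta_S$ such that:

(a) For regular $S=(i_1,\dots,i_d;j)$, the vector $\pi^\theta_S$ arises from $\pi^0_S$ by moving mass $\sum_c\theta_{c,i_c,j}$ from outcome $0$ to outcome $j$. Also $\pi_S^\theta(0)\ge1/3$ and $\pi_S^\theta(j)\ge1/4$. At $\theta=0$, all regular assortments have the same revenue.

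(b) Every irregular feasible assortment has regret at least $1/(12k)$.

(c) For every $S$, $\mathrm{KL}(\pi_S^\theta\|\pi_S^0)\le\omega^2$.

*Proof.* A customer starts at $0$ with probability $1/3$, in the target block with probability $1/3$, and in each other block with probability $w=1/(3(k-1))$. Her starting point within a block is uniform.

In a group or the target block, each step leaves the block with a fixed probability and otherwise jumps to a uniform member. Choose the leaving probability so that, from one member, the chance of leaving before reaching a specified other member is $\beta=1/(10k)$.

Singletons and exits from the target block lead to $0$. An exit from member $i$ of group $c$ leads to target $j$ with probability $1/(2q)+x_{cij}$, and to $0$ with the remaining probability. Here
$$y_{cij}=\frac g{w\beta}\Big(\frac{\sum_{i'}\theta_{ci'j}}{g-1}-\theta_{cij}\Big),\qquad
x_{cij}=\frac1\beta\Big(y_{cij}-\frac{(1-\beta)\sum_{j'}y_{cij'}}{\beta+(1-\beta)q}\Big).$$
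We have $|x_{cij}|\le4ga/(w\beta^2)\le1200gk^3a$. So every exit probability is within a factor $1\pm\omega$ of its value at $\theta=0$, and the model is valid. A path exits a group at most once. The inequality $\mathrm{KL}\le\chi^2$ and data processing prove (c).

Now offer a regular assortment. By symmetry, a customer exits group $c$ from a given $i\neq i_c$ with probability $w\beta/g$. Her subsequent probability of buying $j$ differs from its value at $\theta=0$ by
$$\beta x_{cij}+(1-\beta)\sum_{j'}x_{cij'}=y_{cij}.$$
Moreover $(w\beta/g)\sum_{i\ne i_c}y_{cij}=\theta_{c,i_c,j}$. Purchases of non-targets do not depend on $\theta$. Direct arrivals give $\pi^\theta_S(0)\ge1/3$ and $\pi_S^\theta(j)\ge(1-\beta)/3$. Together with symmetry at $\theta=0$, this proves (a).

A regular assortment earns at least $\frac23(1-\beta)=\frac23-\frac1{15k}$. If a block is missed, its customers buy nothing with probability at least $(1-\omega)/2\ge0.45$. The revenue is then at most $\frac23-\frac{0.15}k$, which proves (b). ∎

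A *row* is a vector in $\{0,1\}^g$. To draw a row from a distribution $\nu$ on $[0,\bar p]$, draw $p\sim\nu$ and then $g$ independent Bernoulli$(p)$ entries.

**Lemma 8.** There are distributions $\nu_0,\nu_1$ on $[0,\bar p]$ with equal moments up to order $m$ such that $u_1-u_0\ge1/4$, where $u_b$ is the probability that a row drawn from $\nu_b$ is nonzero.

*Proof.* If $m=0$, take point masses at $0$ and $1/g$. Then $u_0=0$ and $u_1\ge1-1/e$.

Otherwise let $f(p)=1-(1-p)^g$. We argue as Nisan and Szegedy (1994) do for the OR function. Suppose a polynomial $Q$ of degree at most $m$ is within $1/8$ of $f$ on $[0,\bar p]$. Then $|Q-\frac12|\le\frac58$ there, and Markov's inequality for polynomials gives $|Q'|\le(2m^2/\bar p)\cdot\frac58=5g/16$. But $Q(1/g)-Q(0)\ge1-1/e-1/4>5/16$, a contradiction.

By the Hahn–Banach and Riesz theorems, some signed measure of total variation norm $1$ annihilates these polynomials and integrates $f$ to at least $1/8$. Its positive and negative parts each have mass $1/2$. Doubling them gives $\nu_1$ and $\nu_0$. ∎

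Put $\tau=u_0+1/8$. Target $q$ is *safe*: $\theta_{ciq}=a\tau$ for all $c,i$. For $j<q$, let $\theta_{c\cdot j}$ be $a$ times a random row, independently over $c$ and $j$. Under the prior $\Pi_0$, all rows come from $\nu_0$. Under $\Pi_j$, the $d$ rows of target $j$ come from $\nu_1$ instead.

Call a target $j<q$ *low* if it has at most $d(\tau-1/16)$ nonzero rows, and *high* if it has at least $d(\tau+1/16)$. A target drawn from $\nu_0$ is low with probability at least $1-n^{-2}$. One drawn from $\nu_1$ is high with probability at least $0.6$. For $m>0$ both statements follow from Hoeffding's inequality and $d\ge256\ln n$. For $m=0$ they follow from the point masses chosen above.

### 6.2 Regret lower bound

Fix a policy. Let $T_j$ be the number of rounds in which it offers a regular assortment with target $j$. Define the *ideal experiment* to answer regular assortments according to $\pi^\theta_S$ and irregular ones according to $\pi_S^0$.

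**Lemma 9.** In the ideal experiment, the probabilities of $\{T_j\ge N\}$ under $\Pi_0$ and $\Pi_j$ differ by at most $1/20$.

*Proof.* We change the law of the $d$ rows one at a time. Fix a group $c$ and all entries of $\theta$ outside the row $\theta_{c\cdot j}$. Stop the experiment after the $N$-th regular round with target $j$, or at time $T$ if that comes first. The stopped history determines $E=\{T_j\ge N\}$.

Let $\mathbb E^0$ denote expectation when this row is zero. Let $\Lambda_i>0$ be the likelihood ratio for $\theta_{cij}=a$ against $\theta_{cij}=0$, accumulated over the regular rounds with target $j$ and $i_c=i$. If the row has independent Bernoulli$(p)$ entries, the probability of $E$ is the polynomial
$$\psi(p)=\mathbb E^0\Big[1_E\prod_{i=1}^g\big(1+p(\Lambda_i-1)\big)\Big].$$

We bound $\psi$ at a complex point $\zeta$ with $|\zeta|\le1$. Define
$$\Phi(\Lambda)=1+(\Lambda-1)\operatorname{Re}\zeta+8|\zeta|(\Lambda-1-\ln\Lambda).$$
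For real $x>-1$ and complex $y$,
$$x-\ln(1+x)\ge\tfrac14\min\{x^2,|x|\},\qquad |1+y|\le1+\operatorname{Re}y+\min\{|y|^2/2,\,2|y|\}.$$
Taking $x=\Lambda-1$ and $y=\zeta x$ gives $\Phi(\Lambda)\ge|1+\zeta(\Lambda-1)|$. Also $\Phi\ge7/8$, because $2\min\{x^2,|x|\}-|x|\ge-1/8$.

Each regular round with target $j$ multiplies one $\Lambda_i$ by a factor $Y$. Given the past and the assortment, $\mathbb E^0Y=1$. By Lemma 7(a) and $\mathrm{KL}\le\chi^2$, we also have $-\mathbb E^0\ln Y\le7a^2$. Thus, conditionally,
$$\mathbb E^0\Phi(\Lambda_iY)\le\Phi(\Lambda_i)+56|\zeta|a^2\le\Phi(\Lambda_i)\,e^{70|\zeta|a^2}.$$
So $e^{-70|\zeta|a^2s}\prod_i\Phi(\Lambda_i)$ is a supermartingale starting at $1$, where $s\le N$ counts these rounds. It follows that
$$|\psi(\zeta)|\le e^{70|\zeta|a^2N}.$$

On the circle $|\zeta|=64\bar p\le1$, the right side equals $e$. By Cauchy's estimate, the coefficient of $p^l$ in $\psi$ has modulus at most $e(64\bar p)^{-l}$. The $l$-th moments of $\nu_0$ and $\nu_1$ agree for $l\le m$, and differ by at most $\bar p^{\,l}$ otherwise. Hence
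$$\Big|\int\psi\,d\nu_1-\int\psi\,d\nu_0\Big|\le e\sum_{l>m}64^{-l}\le\frac{64^{-m}}{20}.$$
Average over the fixed entries, sum over the $d$ rows, and use $d\le64^m$. ∎

**Theorem 10 (Lower bound).** There are absolute constants $c_0>0$ and $n_0$ with the following property. If $n\ge n_0$, $2\le k\le n/2$ and $T\ge(nk)^{15}$, then for every policy under capacity $k$ there is a Markov chain choice model with unit prices on which
$$\mathrm{Reg}(T)\ge c_0\,\frac{n\sqrt{kT}}{\ln^2n}.$$

*Proof.* Suppose a policy has regret at most $\eta\,adT$ for every $\theta$, where $\eta=1/3200$. By Lemma 7(b), it offers at most $12k\,adT$ irregular assortments in expectation. For each $\theta$, the chain rule, Lemma 7(c) and (5) give
$$\mathrm{KL}(\text{real}\,\|\,\text{ideal})\le12k\,adT\,\omega^2\le C(nk)^7/\sqrt T\le C/\sqrt n .$$
By Pinsker's inequality, the two experiments are within $0.01$ in total variation when $n_0$ is large.

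Under $\Pi_0$, all targets $j<q$ are low with probability at least $0.99$. For such $\theta$, a regular round with one of these targets loses at least $ad/16$ relative to the safe target. So $\mathbb E[\sum_{j<q}T_j\mid\theta]\le16\eta T$. By averaging and Markov's inequality, some $j<q$ satisfies
$$\mathbb P_{\Pi_0}(T_j\ge N)\le0.01+\frac{16\eta T}{(q-1)N}\le0.02 .$$
Passing to the ideal experiment, applying Lemma 9 and passing back gives $\mathbb P_{\Pi_j}(T_j\ge N)\le0.09$.

Under $\Pi_j$, with probability at least $0.59$, target $j$ is high and all other non-safe targets are low. In that case every round not counted by $T_j$ loses at least $\min\{ad/16,1/(12k)\}=ad/16$. With probability at least $1/2$, the policy therefore loses at least $(T-N)ad/16\ge adT/32$. Its regret averaged over $\Pi_j$ is at least $adT/64$, a contradiction.

It remains to evaluate $adT$. The definitions give $\bar p=O(d\ln^2n/n)$ and $d=\Omega(k/\ln^2n)$. Therefore
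$$adT\ge d\sqrt{\frac{qT}{4480\,\bar p}}=\Omega\Big(\frac{n\sqrt{dT}}{\ln n}\Big)=\Omega\Big(\frac{n\sqrt{kT}}{\ln^2n}\Big).\qquad∎$$

In the range of Theorem 10, the additive term of Theorem 6 is dominated by the first term. The minimax regret is thus $\tilde\Theta(n\sqrt{kT})$.

## 7 Predicting every assortment from triples

Our pilot uses only singletons and pairs because Theorem 2 concerns optimal assortments. Adding triples gives a bounded representation for every assortment.

**Theorem 11.** Let $\epsilon,\delta\in(0,1/2)$. Offering assortments of size at most three to $O(n^9\epsilon^{-2}\log(n/\delta))$ customers, nonadaptively, suffices to predict $\pi_S$ within total variation $\epsilon$ for all $S\subseteq[n]$ simultaneously, with probability at least $1-\delta$. Each prediction solves a linear program of polynomial size.

*Proof.* Put $\kappa=\epsilon/(16n^3)$. By Hoeffding's inequality, the stated sample size gives estimates $\tilde\pi$ within $\kappa$ of all choice probabilities on assortments of size at most three, with probability at least $1-\delta$.

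For products $b,j$, possibly equal, let $J=\{b,j\}$. Let $H_{bj}(i)$ be the probability that the chain started at $i$ first enters $J\cup\{0\}$ at $b$. As in Lemma 1,
$$\langle\pi_S,H_{bj}\rangle=\pi_J(b)\qquad\text{whenever }J\subseteq S.$$
The values of $H_{bj}$ on $J\cup\{0\}$ are known. For any other $i$,
$$\pi_J(b)=\pi_{J\cup\{i\}}(b)+\pi_{J\cup\{i\}}(i)H_{bj}(i).$$
Choose $\tilde H_{bj}(i)\in[0,1]$ to minimize the absolute residual in the empirical version of this equation. That residual is at most $3\kappa$, so $\pi_{J\cup\{i\}}(i)\,|\tilde H_{bj}(i)-H_{bj}(i)|\le6\kappa$.

Given $S$ of size $s$, output any probability vector $x$ on $S\cup\{0\}$ satisfying
$$x_i\le\tilde\pi_V(i)+\kappa\quad(i\in V\subseteq S,\ |V|\le3),$$
$$|\langle x,\tilde H_{bj}\rangle-\tilde\pi_{\{b,j\}}(b)|\le7s\kappa\quad(b,j\in S).$$
By Lemma 1, $\pi_S$ is feasible. Every feasible $x$ has $\langle x,|\tilde H_{bj}-H_{bj}|\rangle\le8s\kappa$, and therefore
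$$|\langle x-\pi_S,H_{bj}\rangle|\le16s\kappa.\tag{6}$$

For distinct $b,j\in S$, let $\phi_{bj}\in[0,1]$ be the probability that the chain started at $b$ reaches $j$, with $b$ the last member of $S$ visited before it first does so. Then
$$1\{i=j\}=H_{jj}(i)-\sum_{b\in S\setminus\{j\}}\phi_{bj}H_{bj}(i)\qquad(i\in S\cup\{0\}).\tag{7}$$
This is immediate for $i\in\{0,j\}$. For other $i$, split the event of reaching $j$ according to the last member $b$ of $S$ visited beforehand, and apply the strong Markov property at the first visit to $b$.

Combining (6) and (7) gives $|x_j-\pi_S(j)|\le16s^2\kappa$ for each $j\in S$. The total variation distance is at most $16s^3\kappa\le\epsilon$. ∎

## 8 Conclusion

For capacities $2\le k\le n/2$ and polynomially long horizons, learning an assortment under Markov chain choice has minimax regret $\tilde\Theta(n\sqrt{kT})$. This exceeds the MNL rate by a factor of about $\sqrt{nk}$.

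Several questions remain. We have not optimized the pilot cost or the horizon threshold, and our bounds do not determine the rate for short horizons. For $k>n/2$ the upper bound holds, but we do not claim that it is tight. It would also be useful to attain the optimal rate in polynomial time with access to an offline optimization oracle.
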